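\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\E}{\mathbb{E}}

\title{A SHORT PROOF OF THE AFA-BANDIT REGRET BOUND\\ WITHOUT FEEDBACK GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online Active Feature Acquisition (AFA), a learner spends a global budget $B$ on the features it uses to classify a stream of $T$ samples. For $V$ features and $K$ classes, Odeh, Huang and El Gamal bound the regret of an optimistic primal-dual algorithm by $\mathcal O\big((2^VK\,\OPTLP/\sqrt V)^{1/2}+\OPTLP/\sqrt B\big)$, using feedback graphs and Sperner's theorem. We give a short, self-contained proof for the same algorithm that uses neither. The idea is to apply weak duality at a rounded copy of the algorithm's multiplier. On every fixed instance, the bound follows as printed for all large $T$, and the regret is in fact $\mathcal O(\sqrt T)$ with a constant that depends only on the budget fraction. For every finite horizon, the bound follows up to a factor $(\log T)^{3/4}$ and an additive term polylogarithmic in $T$. The original proof also suppresses a logarithmic factor, and we show that a bound uniform over instances must contain one.
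\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier that pays for its inputs must learn both which inputs to buy and how to use them. Odeh, Huang and El Gamal~\cite{afa} model this task as a Bandits with Knapsacks (BwK) problem~\cite{bwk} whose arms are feature subsets. Their main result~\cite[Theorem~1]{afa} states that their combinatorial algorithm has regret $\mathcal O(\mathcal R)$, where
\begin{equation}
\mathcal R:=\sqrt{\frac{2^VK}{\sqrt V}\,\OPTLP}+\frac{\OPTLP}{\sqrt B}.
\label{eq:target}
\end{equation}

The only earlier proof we know is the one in~\cite{afa}. It combines a self-bounding property of smooth functions, a mirror descent guarantee, per-class counters, an error lemma from~\cite{bwk}, a feedback-graph inequality from~\cite{alon17}, Sperner's theorem and Stirling's formula. It drops a confidence constant of order $V+\log T$, and its graph step does not hold as stated (Section~\ref{sec:comparison}).

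Like~\cite{afa}, we use the optimistic primal-dual template of Agrawal and Devanur~\cite{ad}; Chzhen et al.~\cite{chzhen} analyze it with projected gradient steps. Instance-dependent bounds for other BwK algorithms appear in~\cite{fj,lsy}. Our rounding step plays a role similar to the clipping of small bonuses by Simchowitz and Jamieson~\cite{sj}. It relies on the fact that the telescoping analysis of gradient descent~\cite{zinkevich} extends to non-quadratic potentials, as developed in~\cite{ahunbay,cai,sfj}. We prove the one-dimensional case that we need.

We make three contributions. First, we observe that $K\cdot\OPTLP\ge T$, so it is enough to bound the regret in terms of $T$. This removes the per-class, reward-weighted error sums. Second, we round the multiplier in the analysis. After this, counting the plays of each arm replaces all of the combinatorics, and one inequality gives both the fixed-instance and the uniform form of the theorem. Third, we show that the uniform form is false without a logarithmic factor.

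\section{Problem Formulation}
\label{sec:problem}

The samples $(X_t,Y_t)\in\mathbb R^V\times[K]$, $t\le T$, are independent with law $\mathcal P$. The class probabilities are $\pi_k\ge\pi>0$, and the class means are $\theta^*_{k,v}:=\E[X_v\mid Y=k]$. Feature $v$ costs $c_v\ge0$, and the features in $S_0$ are free. An action is a set in $\mathcal A:=\{S:S_0\subseteq S\subseteq[V]\}$ and costs $c(S):=\sum_{v\in S}c_v$.

In round $t$ the learner chooses $S_t$ from the past, sees $X_{t,S_t}$, predicts, and then sees $Y_t$. The run ends after round $T$, or just before an action that would take the total cost above $B\le T$. Let $\tau$ be the last round played and $\REW$ the number of correct predictions. Write $\mu^*(S)$ for the best accuracy of any predictor based on $X_S$, and put $\rho:=B/T$. With $p$ ranging over distributions on $\mathcal A$,
\begin{equation*}
\OPTLP:=T\max\Big\{\sum_Sp(S)\mu^*(S):\sum_Sp(S)c(S)\le\rho\Big\},
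\qquad
\regret(T):=\OPTLP-\E[\REW].
\end{equation*}
Guessing the most likely class needs no features, so $\mu^*(S)\ge1/K$ for all $S$. Since $S_0$ is free,
\begin{equation}
K\cdot\OPTLP\ge T,\qquad\text{and hence}\qquad \mathcal R\ge\sqrt{2^VT/\sqrt V}\ge\sqrt T.
\label{eq:guess}
\end{equation}

Let $\mu(S;\theta)$ be the accuracy of the nearest-mean rule $x\mapsto\arg\min_k\|x_S-\theta_{k,S}\|_2$, with fixed tie-breaking.

\begin{assumption}\label{as:main}
The features and the costs $c(S)$ lie in $[0,1]$, and for all $S\in\mathcal A$ and all $\theta$,
\begin{equation}
\mu^*(S)-\mu(S;\theta)\le\frac L2\sum_{k\in[K]}\sum_{v\in S}(\theta_{k,v}-\theta^*_{k,v})^2.
\label{eq:quad}
\end{equation}
\end{assumption}

This follows from the hypotheses used in~\cite{afa}, after rescaling the bounded features. There, $\mu(S;\cdot)$ is $L$-smooth, and the proof identifies $\mu(S;\theta^*)$ with the benchmark reward $\mu^*(S)$. Thus $\theta^*$ is a maximizer, the gradient vanishes there, and Taylor's theorem gives~\eqref{eq:quad}. Smoothness on a ball of radius $r$ about $\theta^*$ is enough, with $\max\{L,2/r^2\}$ in place of $L$.

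The identification is implicit in~\cite{afa} and cannot be dropped. Take two equally likely classes and one free feature. Let the feature be $0$ in the first class. In the second, let it be $1/5$ or $1$ with probabilities $1/4$ and $3/4$. Then $\mu^*=1$ but $\mu(\,\cdot\,;\theta)=7/8$ near $\theta^*$, so the regret is linear.

\section{The Method}
\label{sec:method}

We analyze the combinatorial algorithm of~\cite{afa}. It starts by acquiring all features for $m$ rounds, where $1\le m\le B$.

\subsection{Estimates and subset feedback}

Let $\widehat\theta_{t,k,v}$ be the average of the values of feature $v$ seen in class $k$ before round $t$, or any point of $[0,1]$ if there are none. The learner predicts by the nearest-mean rule with means $\widehat\theta_t$. Let $r_t(S)\in\{0,1\}$ indicate that this rule is correct on $X_{t,S}$. Its conditional mean given the past is $\mu_t(S):=\mu(S;\widehat\theta_t)\le\mu^*(S)$.

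The learner records $r_t(S)$ for every action $S\subseteq S_t$. Let $N_t(S)$ be the number of records for $S$ before round $t$, and $\widehat\mu_t(S)$ their average. The index of $S$ is
\begin{equation*}
f_t(S):=\widehat\mu_t(S)+\beta_t(S)\sqrt{L\widehat\mu_t(S)}+c_b\beta_t(S)^2,
\qquad
\beta_t(S)^2:=\frac{|S|+2\log(t+1)}{N_t(S)}.
\end{equation*}

\subsection{Primal-dual steps}

Write $\Lambda$ for the cap $\lambda_{\max}$ on the multiplier. Starting from any $\lambda_{m+1}\in[0,\Lambda]$, the algorithm takes
\begin{equation}
S_t\in\arg\max_{S\in\mathcal A}\{f_t(S)-\lambda_tc(S)\},
\qquad
\lambda_{t+1}=\mathrm{proj}_{[0,\Lambda]}(\lambda_t-\eta_tg_t),
\label{eq:alg}
\end{equation}
where $g_t:=\rho-c(S_t)$ and $\eta_t:=1/\sqrt{t+1}$.\footnote{The dual update in~\cite{afa} is printed with proximal weight $\eta_t/2$. We read this as $1/(2\eta_t)$, since both the text and the proof there treat $\eta_t$ as the step size.}

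The proof in~\cite{afa} requires $f_t$ to be an upper confidence bound but does not specify constants that make it one. We take
\begin{equation}
L\ge16,\qquad c_b\ge2a,\qquad \Lambda\ge\OPTLP/B,
\qquad\text{where } A:=\frac{16LKV}{\pi^2},\quad a:=4\sqrt K A^{3/2}.
\label{eq:param}
\end{equation}
Increasing $L$ preserves Assumption~\ref{as:main}. The proof in~\cite{afa} also assumes $B=\Omega(T)$, so $\Lambda$ can be a constant: if $B\ge qT$, then $\Lambda=1/q$ will do.

\subsection{Confidence bounds}

\begin{lemma}\label{lem:conf}
Suppose Assumption~\ref{as:main} and~\eqref{eq:param} hold. For each $t>m$ there is an event $\mathcal E_t$ with $\Pr(\mathcal E_t^c)\le4K2^V/(t+1)^3$ on which, if $t\le\tau$, every $S\in\mathcal A$ satisfies
\begin{equation*}
\beta\sqrt{\mu^*(S)}\le f_t(S)-\mu^*(S)\le\max\{3\sqrt L\,\beta,\ 2c_b\beta^2\},
\qquad
\mu^*(S)-\mu_t(S)\le c_b\beta^2,
\end{equation*}
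where $\beta=\beta_t(S)$.
\end{lemma}

\begin{proof}
\emph{The event.} Put $\gamma:=2\log(t+1)$. Suppose variables $Z_s\in[0,1]$ are recorded in rounds chosen from the past, and have conditional means $z_s\le p$. For $x\ge0$ we have $e^{-xZ_s}\le1-xZ_s+x^2Z_s/2$, so the product of $e^{x(z_s-Z_s)-x^2p/2}$ over the records is a supermartingale. Stop it at the $n$th record and apply Markov's inequality with $x=2\sqrt{\gamma/(pn)}$. Except with probability $e^{-2\gamma}=(t+1)^{-4}$, the first $n$ records, if they exist, satisfy
\begin{equation}
\frac1n\sum_s(z_s-Z_s)\le2\sqrt{p\gamma/n}.
\label{eq:chernoff}
\end{equation}
Let $\mathcal E_t$ be the event that~\eqref{eq:chernoff} holds for all $n\le t$ and for the following sequences:
\begin{itemize}
\item $r_s(S)$ with $p=\mu^*(S)$, and $1-r_s(S)$ with $p=1$, recorded when $S\subseteq S_s$;
\item $\mathbf 1\{Y_s=k\}$, $X_{s,v}\mathbf 1\{Y_s=k\}$ and one minus each, with $p=1$, recorded when $v\in S_s$.
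\end{itemize}
There are at most $2^{V+1}+4KV\le4K2^V$ sequences, which gives the probability bound.

\emph{The predictor.} Work on $\mathcal E_t$. After $n\in[t]$ acquisitions of feature $v$, let $\widehat\pi_k$ be the fraction that had label $k$. Then
\begin{equation*}
\pi_k|\widehat\theta_{k,v}-\theta^*_{k,v}|
\le|\pi_k-\widehat\pi_k|\,\widehat\theta_{k,v}+|\widehat\pi_k\widehat\theta_{k,v}-\pi_k\theta^*_{k,v}|
\le4\sqrt{\gamma/n}.
\end{equation*}
Each $v\in S$ is acquired at least $N_s(S)$ times before round $s$. So~\eqref{eq:quad} gives
\begin{equation}
\mu^*(S)-\mu_s(S)\le\min\Big\{1,\frac{A\gamma}{N_s(S)+1}\Big\}\qquad(s\le t),
\label{eq:bias}
\end{equation}
the case $N_s(S)=0$ being trivial. Taking $s=t$ proves the last claim, since $A\le c_b$.

\emph{The index.} Drop $S$ and $t$ from the notation, and note that $\gamma/N\le\beta^2$. By~\eqref{eq:bias} and $\min\{1,x\}\le x^{3/4}$, the average of $\mu^*-\mu_s$ over the $N$ records is at most
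\begin{equation*}
\frac1N\sum_{j=1}^N\Big(\frac{A\gamma}{j}\Big)^{3/4}\le4(A\beta^2)^{3/4}\le\beta\sqrt{\mu^*}+a\beta^2.
\end{equation*}
The last step is the AM--GM inequality with $\mu^*\ge1/K$. Together with~\eqref{eq:chernoff}, this yields
\begin{equation*}
\mu^*-3\beta\sqrt{\mu^*}-a\beta^2\le\widehat\mu\le\mu^*+2\beta.
\end{equation*}
The right inequality gives $f-\mu^*\le\frac32\sqrt L\beta+c_b\beta^2$, which implies the upper bound. The left one is quadratic in $\sqrt{\mu^*}$ and gives $\sqrt{\mu^*}\le\sqrt{\widehat\mu}+(3+\sqrt a)\beta$. Since $a\ge36$,
\begin{equation}
\mu^*+\beta\sqrt{\mu^*}\le\widehat\mu+4\beta\sqrt{\mu^*}+a\beta^2\le\widehat\mu+4\beta\sqrt{\widehat\mu}+2a\beta^2,
\label{eq:optimism}
\end{equation}
and the right side is at most $f$ by~\eqref{eq:param}.
\end{proof}

\section{Regret Analysis}
\label{sec:regret}

For $\lambda\in[0,\Lambda]$, define the best penalized reward and the gap of an action by
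\begin{equation*}
D(\lambda):=\max_{S\in\mathcal A}\{\mu^*(S)-\lambda c(S)\},
\qquad
\Delta(S,\lambda):=D(\lambda)-\mu^*(S)+\lambda c(S)\ge0.
\end{equation*}
The function $D$ is piecewise linear. Call $0$, $\Lambda$ and its breakpoints the \emph{nodes}. Let $\delta$ be the least positive value of $\Delta(S,u)$ over actions $S$ and nodes $u$, or $1$ if there is none. This is a minimum over a finite set, so $\delta>0$ on every instance, including those with ties. The algorithm does not use $\delta$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:main} and~\eqref{eq:param} hold, and let $\Gamma:=V+2\log(T+1)$. Then
\begin{equation}
\regret(T)\le2(1+\Lambda^2)\sqrt T+27\min\Big\{\sqrt{L2^V\Gamma T},\ \frac{L2^V\Gamma^2}{\delta}\Big\}+(1+\Lambda)\big(8c_b2^V\Gamma^2+m\big).
\label{eq:main}
\end{equation}
In particular, with $\mathcal R$ as in~\eqref{eq:target}:
\begin{enumerate}
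\item[(i)] Fix $\mathcal P$, the costs, $L$, $c_b$ and $\Lambda$, and let $m=o(\sqrt T)$. For all sufficiently large $T$,
\begin{equation*}
\regret(T)\le3(1+\Lambda^2)\sqrt T\le3(1+\Lambda^2)\,\mathcal R.
\end{equation*}
\item[(ii)] There is an absolute constant $C$ such that, for every instance and every $T\ge2$,
\begin{equation*}
\regret(T)\le C(1+\Lambda^2)\Big(\sqrt L\,(\log T)^{3/4}\,\mathcal R+c_b2^V\log^2T+m\Big).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Optimism bounds the gap of $S_t$ at $\lambda_t$ by its confidence width. Weak duality holds at every multiplier, so we may apply it at a point $\varphi(\lambda_t)$ closer to the nearest node, where small gaps become quadratically small. The budget terms still telescope because $\varphi$ is Lipschitz. It remains to sum $j^{-1/2}$ and $j^{-1}$ over the plays of each arm. Appendix~\ref{app:proof} gives the complete proof.
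\end{proof}

\section{The Logarithmic Factor}
\label{sec:log}

This section explains the form of Theorem~\ref{thm:main} and is not used in its proof.

\subsection{A lower bound for the algorithm}

The threshold on $T$ in (i) depends on the instance, while (ii) has a logarithmic factor. One of the two is unavoidable.

\begin{proposition}\label{prop:lower}
Let $V=K=2$, $\pi=1/2$, $S_0=\emptyset$, $c_1=c_2=1/2$ and $B=T/2$, so that $\mathcal R=\mathcal O(\sqrt T)$. Fix $L\ge128$, $c_b\ge2a$, $\Lambda\ge2$ and $m$. For every large $T$, some $\mathcal P$ satisfying Assumption~\ref{as:main} has $\regret(T)\ge\sqrt{T\log T}/(400L)$.
\end{proposition}

\begin{proof}
Put $\varepsilon:=\sqrt{(\log T)/T}\le1/4$. Let $Y$ be uniform on $\{0,1\}$ and let $X_1=Y$. Let $X_2=Y/2$, except that $X_2=(1-Y)/2$ on an independent event of probability $\varepsilon$. The actions $\emptyset,\{1\},\{2\},\{1,2\}$ have $\mu^*=\frac12,1,1-\varepsilon,1$, so $\OPTLP=T$. The nearest-mean rule attains these accuracies whenever $\|\theta_S-\theta_S^*\|_\infty<1/8$. Thus $\mu(S;\cdot)$ is constant on this cube, and~\eqref{eq:quad} holds with $L=128$.

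Let $n_1,n_2,n_{12}$ count the plays of the three nonempty actions, and let $n_0:=T-n_1-n_2-n_{12}$. The budget forces $n_{12}\le n_0$, so
\begin{equation*}
\regret(T)\ge\E[n_0/2+\varepsilon n_2]\ge\varepsilon\,\E[T-n_1].
\end{equation*}
Put $\kappa:=1/(200L)$ and suppose $T-n_1<\kappa T$. The last play of $\{1\}$ is in a round $t>T/2$ with $N_t(\{1\})\ge T/2$ and $N_t(\{2\})\le\kappa T$. Let $b:=\sqrt{(1+2\log(t+1))/T}\ge\varepsilon$. On $\mathcal E_t$ and for large $T$, Lemma~\ref{lem:conf} gives
\begin{equation*}
f_t(\{1\})\le1+3\sqrt{2L}\,b<1-b+\frac{b}{2\sqrt\kappa}\le f_t(\{2\}).
\end{equation*}
The two actions have equal cost, so this contradicts~\eqref{eq:alg}. Hence $\Pr(T-n_1<\kappa T)\le\sum_{t>T/2}\Pr(\mathcal E_t^c)\le1/2$, and the regret is at least $\varepsilon\kappa T/2$.
\end{proof}

\subsection{Comparison with the graph argument}
\label{sec:comparison}

The proof of~\cite[Lemma~4]{afa} carries a confidence constant $L_{rad}$ that its statement omits. This accounts for one suppressed factor $\sqrt{\log T}$. That proof also bounds $\sum_S\big(n_S/\sum_{S'\supseteq S}n_{S'}\big)$ by $\binom V{\lfloor V/2\rfloor}$ without using any property of the play counts $n_S$. But for $n_S=M^{V-|S|}$, every summand tends to $1$ as $M\to\infty$. The inequality in~\cite{alon17} involves the largest acyclic subgraph, and~\cite[Fact~4]{alon17} shows that the independence number cannot replace it. The valid independence-number version~\cite[Lemma~5]{alon15} would cost a second factor $\sqrt{\log T}$. The two factors together exceed the one in Theorem~\ref{thm:main}(ii).

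\section{Conclusion}

The regret bound of~\cite{afa} follows from a confidence bound, weak duality at a rounded multiplier, and a count of each arm's own plays. It holds as printed on every fixed instance for large $T$, and uniformly up to logarithmic terms. The best exponent of $\log T$ in the leading term of the uniform bound lies between $1/2$ and $3/4$; we have not determined it. As in~\cite{afa}, the analysis does not cover the LP-Chain variant.

\begin{thebibliography}{99}
\bibitem{afa} A. Odeh, T.-H. Huang, and H. El Gamal, ``AFA-Bandit: Provably near-optimal online multi-feature classification under budget constraints,'' arXiv:2610.07615, 2026.
\bibitem{bwk} A. Badanidiyuru, R. Kleinberg, and A. Slivkins, ``Bandits with knapsacks,'' \emph{J. ACM}, vol.~65, no.~3, 2018.
\bibitem{alon17} N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir, ``Nonstochastic multi-armed bandits with graph-structured feedback,'' \emph{SIAM J. Comput.}, vol.~46, no.~6, 2017. Numbering as in arXiv:1409.8428.
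\bibitem{ad} S. Agrawal and N. R. Devanur, ``Linear contextual bandits with knapsacks,'' in \emph{NeurIPS}, 2016.
\bibitem{chzhen} E. Chzhen, C. Giraud, Z. Li, and G. Stoltz, ``Small total-cost constraints in contextual bandits with knapsacks, with application to fairness,'' in \emph{NeurIPS}, 2023.
\bibitem{fj} A. Flajolet and P. Jaillet, ``Logarithmic regret bounds for bandits with knapsacks,'' arXiv:1510.01800, 2015.
\bibitem{lsy} X. Li, C. Sun, and Y. Ye, ``The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks,'' arXiv:2102.06385, 2021.
\bibitem{sj} M. Simchowitz and K. Jamieson, ``Non-asymptotic gap-dependent regret bounds for tabular MDPs,'' in \emph{NeurIPS}, 2019.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{ahunbay} M. \c{S}. Ahunbay, ``First-order (coarse) correlated equilibria in non-concave games,'' arXiv preprint, 2024.
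\bibitem{cai} Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng, ``Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games,'' arXiv:2511.01852, 2025.
\bibitem{sfj} A. Soleymani, G. Farina, and P. Jaillet, ``Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader,'' arXiv:2609.09466, 2026.
\bibitem{alon15} N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren, ``Online learning with feedback graphs: Beyond bandits,'' in \emph{COLT}, 2015. Numbering as in arXiv:1502.07617.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Put $\nu:=\OPTLP/T\le1$. Unless marked otherwise, sums over $t$ run from $m+1$ to $\tau$.

\paragraph*{Weak Duality}
For $\lambda\in[0,\Lambda]$, every feasible $p$ has $\sum_Sp(S)\mu^*(S)\le D(\lambda)+\lambda\rho$. Hence $\nu\le D(\lambda)+\lambda\rho$, that is,
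\begin{equation}
\nu-\mu^*(S_t)\le\Delta(S_t,\lambda)+\lambda g_t.
\label{eq:duality}
\end{equation}

\paragraph*{Rounding the Multiplier}
We will use~\eqref{eq:duality} at $\lambda=\varphi(\lambda_t)$ for the following map.

\begin{lemma}\label{lem:round}
There is a $2$-Lipschitz map $\varphi:[0,\Lambda]\to[0,\Lambda]$ that fixes $0$ and $\Lambda$ and satisfies, for all $S$ and $\lambda$,
\begin{equation*}
\Delta(S,\varphi(\lambda))\le3\min\{\Delta(S,\lambda),\ \Delta(S,\lambda)^2/\delta\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi(x):=3x^2-2x^3$. On $[0,1]$ we have $\psi(x)+\psi(1-x)=1$ and $0\le\psi'\le2$. Write $\lambda=xu+x'u'$, where $u,u'$ are consecutive nodes, $x,x'\ge0$ and $x+x'=1$. Set $\varphi(\lambda):=\psi(x)u+\psi(x')u'$. This map fixes the nodes and is $2$-Lipschitz.

The function $\Delta(S,\cdot)$ is affine between $u$ and $u'$. If $d,d'$ are its values at these nodes, then $\Delta(S,\lambda)=xd+x'd'$ and
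\begin{equation*}
\Delta(S,\varphi(\lambda))=\psi(x)d+\psi(x')d'\le3(x^2d+x'^2d').
\end{equation*}
This is at most $3(xd+x'd')$. Since $d\le d^2/\delta$ and $d'\le d'^2/\delta$, it is also at most $3(xd+x'd')^2/\delta$.
\end{proof}

\paragraph*{Dual Updates and Stopping Time}
One telescoping sum pays for the budget terms and for the rounds lost by stopping early.

\begin{lemma}\label{lem:dual}
On every sample path, $\ \nu(T-\tau)+\sum_t\varphi(\lambda_t)g_t\le2(1+\Lambda^2)\sqrt T+\Lambda(m+1)$.
\end{lemma}

\begin{proof}
Let $z:=0$ if $\tau=T$, and $z:=\Lambda$ otherwise. Extend $\varphi$ by $0$ to the left of $0$ and by $\Lambda$ to the right of $\Lambda$, and put $\Phi(\lambda):=\int_z^\lambda(\varphi(u)-z)\,du$. Then $0\le\Phi\le\Lambda^2$ on $[0,\Lambda]$. Also $\Phi'\le0$ to the left of this interval and $\Phi'\ge0$ to its right, so projection does not increase $\Phi$. As $\Phi'$ is $2$-Lipschitz,
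\begin{equation*}
\Phi(\lambda_{t+1})\le\Phi(\lambda_t-\eta_tg_t)\le\Phi(\lambda_t)-\eta_t(\varphi(\lambda_t)-z)g_t+\eta_t^2g_t^2.
\end{equation*}
Divide by $\eta_t$ and sum by parts. Since $1/\eta_t$ is nondecreasing and $|g_t|\le1$,
\begin{equation}
\sum_t(\varphi(\lambda_t)-z)g_t\le\frac{\Lambda^2}{\eta_T}+\sum_t\eta_tg_t^2\le2(1+\Lambda^2)\sqrt T.
\label{eq:telescope}
\end{equation}
If $\tau=T$, we are done. Otherwise more than $B-1$ has been spent, at most $m$ of it during initialization. So $\sum_tg_t\le m+1-\rho(T-\tau)$. Multiply this by $\Lambda$, add it to~\eqref{eq:telescope}, and use $\Lambda\rho\ge\nu$.
\end{proof}

\paragraph*{Overall Regret}
The action $S_t$ and the event $\{t\le\tau\}$ are determined before the $t$th sample is seen, so $\E[\REW]=\E\sum_{t=1}^\tau\mu_t(S_t)$. Charge $1$ for each initial round, and apply~\eqref{eq:duality} at $\varphi(\lambda_t)$ in each later round played. By Lemma~\ref{lem:dual},
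\begin{equation}
\regret(T)\le2(1+\Lambda^2)\sqrt T+(1+\Lambda)(m+1)+\E\sum_te_t,
\label{eq:decomp}
\end{equation}
where $e_t:=\Delta(S_t,\varphi(\lambda_t))+\mu^*(S_t)-\mu_t(S_t)$.

We always have $e_t\le1+\Lambda$. Since $\sum_{t\ge1}(t+1)^{-3}<1/4$, the rounds in which $\mathcal E_t$ fails contribute at most $(1+\Lambda)K2^V$ to the expectation. On $\mathcal E_t$ we have $f_t\ge\mu^*$, so~\eqref{eq:alg} gives $D(\lambda_t)\le f_t(S_t)-\lambda_tc(S_t)$. Equivalently, $\Delta(S_t,\lambda_t)\le f_t(S_t)-\mu^*(S_t)$. With $\beta_t:=\beta_t(S_t)$, Lemmas~\ref{lem:conf} and~\ref{lem:round} now yield
\begin{equation*}
e_t\le\min\{9\sqrt L\,\beta_t,\ 27L\beta_t^2/\delta\}+7c_b\beta_t^2.
\end{equation*}

At the $j$th play of an action after initialization, it has at least $j$ records, so $\beta_t^2\le\Gamma/j$. If $n_S$ is the number of such plays of $S$, then
\begin{equation*}
\sum_t\beta_t\le2\sum_S\sqrt{\Gamma n_S}\le2\sqrt{2^V\Gamma T},
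\qquad
\sum_t\beta_t^2\le2^V\Gamma(1+\log T)\le2^V\Gamma^2.
\end{equation*}
Substituting in~\eqref{eq:decomp} and using $1+K2^V\le c_b2^V\Gamma^2$ proves~\eqref{eq:main}.

For (i), $\delta$ does not depend on $T$, so every term of~\eqref{eq:main} after the first is $o(\sqrt T)$. Now apply~\eqref{eq:guess}.

For (ii), if $2^V/\sqrt V\ge T$, then $\regret(T)\le T\le\mathcal R$ by~\eqref{eq:guess}. Otherwise $2^{V/2}\le2^V/\sqrt V<T$, so $V$ and $\Gamma$ are $\mathcal O(\log T)$. Then~\eqref{eq:guess} gives $\sqrt{2^V\Gamma T}\le V^{1/4}\Gamma^{1/2}\mathcal R=\mathcal O((\log T)^{3/4}\mathcal R)$, and (ii) follows from~\eqref{eq:main}.\qed

\paragraph*{Other Parameter Choices}
Any $c_b>0$ is allowed if $m\ge4a^2K\Gamma$, an initialization of logarithmic length. Indeed, then $2a\beta^2\le\beta\sqrt{\mu^*}$, so~\eqref{eq:optimism} still gives $f_t\ge\mu^*$. Theorem~\ref{thm:main} then holds with $\max\{c_b,2a\}$ in place of $c_b$.

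For budgets $B=o(T)$, one may take $\Lambda=\OPTLP/B$ and the constant step $\eta_t=\Lambda/\sqrt B$. Since $\sum_tg_t^2\le\sum_t(\rho+c(S_t))\le2B$, the middle expression in~\eqref{eq:telescope} is at most $3\,\OPTLP/\sqrt B$. This quantity then replaces the first term of~\eqref{eq:main}.

\end{document}
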